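# Semidefinite expectation inequalities for general piecewise affine losses under structured distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unimodality or monotonicity about a known mode sharpens the expectation bounds implied by a mean and a covariance. Van Parys, Goulart and Morari obtained semidefinite programs (SDPs) for these bounds when the loss is a function of a polyhedral gauge. We treat all convex piecewise affine losses and all Choquet star simplices whose generator has a finite fourth moment. For a nonnegative loss with $k$ pieces, two SDPs with $k^{O(1/\sqrt\varepsilon)}$ matrix inequalities enclose the worst-case expectation within a factor $1+\varepsilon$. The implied constant depends only on the generator and on a Slater margin of the moments. For unimodal and monotone distributions we show that little more is possible. A fixed loss with seven pieces has no exact SDP reformulation of any size, and under the exponential time hypothesis no algorithm can lower the power $1/2$ of $1/\varepsilon$ in the exponent. For rational unimodality parameters and finite orders of monotonicity, we also extend the exact reformulations to all losses whose pieces have at most two distinct intercepts.

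***Keywords***— optimal inequalities, unimodality, convex order, semidefinite representability, CVaR

## 1 Introduction

Decisions under uncertainty often require a bound on the expected loss $L(\xi)$ of a random vector $\xi\in\mathbb R^n$ whose distribution is only partly known. Convex piecewise affine losses

$$L(x)=\max_{1\le i\le k}\ a_i^\top x-b_i \tag{1}$$

are the standard model. They describe inventory costs with several price levels, piecewise linear disutilities and options with several strikes.

If only the first two moments of $\xi$ are known, the best bound is the value of an SDP with $k$ linear matrix inequalities (LMIs) [5, 22]. This bound is governed by discrete distributions, which can be excluded by imposing structure [16, 20]. Many structural assumptions say that $\xi$ is distributed as $\lambda Z$, where $Z$ is arbitrary and $\lambda\ge0$ is independent of $Z$ with a prescribed law $T$. We call $T$ the *generator* and write $\mathcal P_T$ for the resulting class. Every Choquet star simplex in the sense of [21] has this form. Our subject is

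$$B_{\rm wc}(L,\mathcal P_T,\mu,S):=\sup\left\{\mathbb E_{\mathbb P}L(\xi)\ \middle|\ \mathbb P\in\mathcal P_T,\ \mathbb E_{\mathbb P}\,\xi=\mu,\ \mathbb E_{\mathbb P}\,\xi\xi^\top=S\right\}. \tag{$P$}$$

Van Parys, Goulart and Morari [21] reduced $(P)$ to an unstructured moment problem with a transformed loss. For unimodal and monotone distributions they derived exact SDPs for functions of a polyhedral gauge, such as $(\max_i a_i^\top x/b_i-1)^+$ with all $b_i>0$. They restrict attention to such losses because the transform of (1) generally has infinitely many pieces [21, Section 2.4].

We remove this restriction and determine what its removal costs. The main result replaces the transformed loss by one with finitely many pieces. The error is absorbed by inflating the second moment matrix by a factor $1+O(N^{-2})$, where $N$ is the number of nodes used to discretise $T$. The nodes do not depend on the loss or the moments. Two further results show that, for unimodal and monotone distributions, some error is unavoidable in any SDP and the resulting exponent is optimal under the exponential time hypothesis (ETH).

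### 1.1 Conditional value-at-risk

The conditional value-at-risk (CVaR) at level $\epsilon\in(0,1)$ is $\inf_\beta\{\beta+\epsilon^{-1}\mathbb E(L(\xi)-\beta)^+\}$ [17]. For a loss (1), its worst case over the distributions in $(P)$ is

$$W_\epsilon=\inf_{\beta\in\mathbb R}\ \beta+\epsilon^{-1}B_{\rm wc}\big((L-\beta)^+,\mathcal P_T,\mu,S\big). \tag{2}$$

Indeed, $\mathbb E|L(\xi)|$ is bounded over these distributions, so the minimising quantiles $\beta$ lie in a fixed compact interval and Fan's minimax theorem [8] applies. The loss in (2) is again of the form (1), so our bounds carry over to CVaR.

### 1.2 Outline of the paper

Section 2 proves the main theorem. Section 3 specialises it to unimodal and monotone distributions. Section 4 concerns exact reformulations, and Section 5 gives the lower bounds on running time. Two computational proofs are placed in the appendices. Table 1 summarises the results.

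| Loss | Generator | Result |
|---|---|---|
| Function of a polyhedral gauge | Rational $\alpha$-unimodal, finite $\gamma$-monotone | Exact SDPs in [21] |
| (1) with two intercepts | The same | Exact SDP (Theorem 4.1) |
| Any loss (1) | Finite fourth moment | SDP bounds with any prescribed accuracy (Theorem 2.1) |
| One loss with seven pieces, $n\ge6$ | Unimodal or monotone | No exact SDP (Theorem 4.2) |
| Loss (1) as input | Rational $\alpha$-unimodal, or monotone | NP-hard; exponent optimal under ETH (Theorem 5.1) |

Table 1: Expectation inequalities for $(P)$. The upper bounds assume the Slater condition (3).

### 1.3 Notation

We write $\mathcal P_n$ for the set of all distributions on $\mathbb R^n$. Throughout, $\lambda\sim T$ has moments $m_r:=\mathbb E\lambda^r$ and variance $\sigma^2\in(0,\infty)$. Its coefficient of variation is $\tau:=\sigma/m_1$ and its kurtosis is $\kappa:=\mathbb E(\lambda-m_1)^4/\sigma^4$. Rescaling $\lambda$ changes none of $\mathcal P_T$, $\tau$ and $\kappa$.

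For integrable real variables, $X\le_{\rm cx}X'$ means that $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for all convex $\phi$. This holds if and only if the means agree and $\mathbb E(X-t)^+\le\mathbb E(X'-t)^+$ for all $t$ [18, Theorem 3.A.1].

## 2 Expectation inequalities for convex losses

### 2.1 The dual problem and known results

Put $\mu_s:=\mu/m_1$, $S_s:=S/m_2$ and $L_s(z):=\mathbb E L(\lambda z)$. The vector $\lambda Z$ has moments $(\mu,S)$ exactly when $Z$ has moments $(\mu_s,S_s)$. This gives the identity of [21, Theorem 2.1],

$$B_{\rm wc}(L,\mathcal P_T,\mu,S)=B_{\rm wc}(L_s,\mathcal P_n,\mu_s,S_s).$$

As in [21], we assume the Slater condition

$$S_s\succ\mu_s\mu_s^\top,\qquad\text{and we put}\quad \rho:=\mu_s^\top S_s^{-1}\mu_s\in[0,1). \tag{3}$$

Thus $\rho=0$ when the mean coincides with the mode. Write $q(z):=z^\top Yz+2y^\top z+y_0$. Under (3), strong duality [19] holds for every continuous loss $\tilde L$ of at most linear growth:

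$$B_{\rm wc}(\tilde L,\mathcal P_n,\mu_s,S_s)=\inf\left\{\operatorname{Tr}(YS_s)+2y^\top\mu_s+y_0\ \middle|\ q\ge\tilde L\text{ on }\mathbb R^n\right\}. \tag{$D$}$$

Popescu [16] combined Choquet representations with sums of squares to bound structured moment problems. Exact SDPs for the probability of a polyhedron under unimodality appear in [20]. Li, Jiang and Mathieu [14] treat chance and CVaR constraints on one affine function, and give convergent inner and outer approximations. The survey [12] reviews this literature. We know of no earlier approximation scheme or complexity bound for $(P)$ with a general loss (1).

Our lower bound on $(P)$ uses the classical partition form of Jensen's inequality [10], whose error for convex integrands is known to be of second order [13]. The additional step is to dominate that error by a multiplicative noise, which can then be transferred to $Z$.

### 2.2 Quantisation of the generator

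Given a partition of $\mathbb R$ into intervals, called cells, let $\hat\lambda$ be the conditional mean of $\lambda$ given its cell.

**Lemma 2.1.** *If $\kappa<\infty$ and $\eta\in(0,1]$, there is a partition into at most $41\sqrt{\kappa/\eta}$ cells such that*

$$\mathbb E(\lambda-t)^+-\mathbb E(\hat\lambda-t)^+\le\frac{\eta\sigma}{4\,(2+|t-m_1|/\sigma)^2}\qquad\forall t\in\mathbb R. \tag{4}$$

*Proof.* We partition the range of $X:=(\lambda-m_1)/\sigma$. Let $H:=\mathbb E(2+|X|)^4\le(2+\kappa^{1/4})^4\le81\kappa$ and $M:=\lceil\sqrt{2H/\eta}\,\rceil$.

Cut the line at the $2M-1$ points $u$ with $(2+|u|)^{-1}\in\{\frac1{2M},\dots,\frac M{2M}\}$. Cut it also at $M-1$ quantiles of the measure $(2+|x|)^4\,\mathbb P(X\in dx)$, so that every open interval between consecutive cuts has measure at most $H/M$. Attach each cut to the adjacent interval further from the origin, and attach $0$ to the interval on its right. There are at most $3M-1\le41\sqrt{\kappa/\eta}$ cells.

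Let $e(u):=\mathbb E(X-u)^+-\mathbb E(\hat X-u)^+$, where $\hat X:=(\hat\lambda-m_1)/\sigma$. Only the cell containing $u$ contributes to $e(u)$, because $(\cdot-u)^+$ is affine on the others. If $u\ge0$ lies in the cell $[l,r)$, then $e(u)\le\mathbb E[(X-u)\mathbb 1_{u<X<r}]$. For $u<x<r$,

$$(2+u)^2(x-u)=(2+u)^3(2+x)\Big(\frac1{2+u}-\frac1{2+x}\Big)\le\frac{(2+x)^4}{2M}.$$

Hence $4(2+u)^2e(u)\le2H/M^2\le\eta$. For $u<0$ we have $e(u)=\mathbb E(u-X)^+-\mathbb E(u-\hat X)^+$, and the reflected argument applies. $\square$

**Lemma 2.2.** *If (4) holds with $\eta\in(0,1]$, there is a real random variable $\zeta$, independent of $\hat\lambda$, with*

$$\mathbb E\zeta=1,\qquad\mathbb E\zeta^2=1+\eta\tau^2,\qquad\hat\lambda\ \le_{\rm cx}\ \lambda\ \le_{\rm cx}\ \zeta\hat\lambda.$$

*Proof.* The first order relation is Jensen's inequality. Let $V$ be symmetric with $\mathbb P(|V|>s)=(1+s)^{-3}$ for $s\ge0$. Then $\mathbb EV^2=1$, and for $x\in\mathbb R$ and $y>0$,

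$$\mathbb E(x+yV)^+-x^+=y\,G(|x|/y),\qquad G(s):=\frac1{4(1+s)^2}.$$

Let $\zeta$ equal $1+\tau V$ with probability $\eta$, and $1$ otherwise. It has the stated moments. The function $G$ is convex and decreasing. Jensen's inequality under the probability measure with density $\hat\lambda/m_1$ therefore gives

$$\mathbb E(\zeta\hat\lambda-t)^+-\mathbb E(\hat\lambda-t)^+=\eta\,\mathbb E\Big[\tau\hat\lambda\,G\Big(\frac{|\hat\lambda-t|}{\tau\hat\lambda}\Big)\mathbb 1_{\hat\lambda>0}\Big]\ge\eta\sigma\,G\Big(\frac{\mathbb E|\hat\lambda-t|}{\sigma}\Big).$$

Since $\mathbb E|\hat\lambda-t|\le\sigma+|t-m_1|$, the last expression is at least the right-hand side of (4). Thus $\mathbb E(\lambda-t)^+\le\mathbb E(\zeta\hat\lambda-t)^+$ for all $t$, and both variables have mean $m_1$. $\square$

### 2.3 Worst-case expectation inequalities

Let $\hat\lambda$ take the values $\lambda_1<\dots<\lambda_N$ with probabilities $w_1,\dots,w_N$, and define

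$$\hat L(z):=\sum_{l=1}^Nw_lL(\lambda_lz).$$

**Theorem 2.1.** *Let $T$ have a finite fourth moment and let $\eta\in(0,1]$. There are $N\le41\sqrt{\kappa/\eta}$ nodes and weights, depending only on $T$ and $\eta$, for which the following holds for all moments satisfying (3).*

*(a) For every convex $L:\mathbb R^n\to\mathbb R$,*

$$\underline B:=B_{\rm wc}(\hat L,\mathcal P_n,\mu_s,S_s)\ \le\ B_{\rm wc}(L,\mathcal P_T,\mu,S)\ \le\ B_{\rm wc}\big(\hat L,\mathcal P_n,\mu_s,(1+\eta\tau^2)S_s\big)=:\overline B.$$

*(b) Let $L$ have the form (1) with $b_1\le\dots\le b_k$. Then $\underline B$ and $\overline B$ are the values, for $c=1$ and $c=1+\eta\tau^2$ respectively, of the SDP*

$$\begin{aligned}\inf\quad&c\operatorname{Tr}(YS_s)+2y^\top\mu_s+y_0\\ \text{s.t.}\quad&\begin{pmatrix}Y&y-\frac12a_\pi\\ (y-\frac12a_\pi)^\top&y_0+b_\pi\end{pmatrix}\succeq0\quad\text{for all nondecreasing }\pi:\{1,\dots,N\}\to\{1,\dots,k\},\end{aligned} \tag{5}$$

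*where $a_\pi:=\sum_lw_l\lambda_la_{\pi(l)}$ and $b_\pi:=\sum_lw_lb_{\pi(l)}$. It has $\binom{k+N-1}{N}\le\min\{k^N,(N+1)^{k-1}\}$ LMIs.*

*(c) For such $L$,*

$$\overline B-\underline B\le\frac{\eta\tau^2}{1-\rho}\,\big(\underline B-L(\mu)\big).$$

*Proof.* Take the partition of Lemma 2.1 and the variable $\zeta$ of Lemma 2.2.

(a) Applying Lemma 2.2 to the convex function $s\mapsto L(sz)$ gives

$$\hat L(z)\le L_s(z)\le\mathbb E\hat L(\zeta z)\qquad\forall z\in\mathbb R^n.$$

If $Z$ is independent of $\zeta$ and has moments $(\mu_s,S_s)$, then $\zeta Z$ has moments $(\mu_s,(1+\eta\tau^2)S_s)$. Take expectations and then suprema over $Z$.

(b) We have $\hat L(z)=\max_\pi a_\pi^\top z-b_\pi$, the maximum being over all maps $\pi$. Fix $z$, and let $i(s)$ be the smallest index maximising $s\,a_i^\top z-b_i$. We claim that $i(s)$ is nondecreasing in $s\ge0$.

Suppose that $s<s'$ and $i':=i(s')<i:=i(s)$. Then $s(a_i-a_{i'})^\top z>b_i-b_{i'}\ge0$. The strict inequality persists at $s'$, contradicting the choice of $i'$.

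Nondecreasing maps therefore suffice. Each LMI in (5) states that $q(z)\ge a_\pi^\top z-b_\pi$ for all $z$, so the claim follows from $(D)$.

(c) Let $q$ be feasible in (5), with objective value $v$ for $c=1$. Then $Y\succeq0$, and $q(\mu_s)\ge\hat L(\mu_s)\ge L(\mu)$ by Jensen's inequality. Since $S_s-\mu_s\mu_s^\top\succeq(1-\rho)S_s$,

$$v=\operatorname{Tr}\big(Y(S_s-\mu_s\mu_s^\top)\big)+q(\mu_s)\ge(1-\rho)\operatorname{Tr}(YS_s)+L(\mu).$$

Hence $\overline B\le v+\eta\tau^2\operatorname{Tr}(YS_s)\le v+\eta\tau^2(v-L(\mu))/(1-\rho)$. Let $v$ decrease to $\underline B$. $\square$

If $L(\mu)\ge0$, relative error $\varepsilon$ is therefore reached with

$$N\le41\sqrt\kappa\,\max\Big\{1,\ \frac{\tau}{\sqrt{\varepsilon(1-\rho)}}\Big\}.$$

For fixed $T$ and $\rho$, the size of (5) is polynomial in $n$ and $k$ when $\varepsilon$ is fixed. It is polynomial in $n$ and $1/\varepsilon$ when $k$ is fixed. We have not optimised the constant $41$, and any partition satisfying (4) gives the same guarantee.

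The unit $\tau^2$ has a simple meaning. With a single cell one may take $\zeta=\lambda/m_1$, which has variance $\tau^2$. The upper bound then becomes the unstructured bound $B_{\rm wc}(L,\mathcal P_n,\mu,S)$. Thus $\eta$ is the fraction of that moment inflation which remains after quantisation.

### 2.4 Worst-case CVaR inequalities

**Corollary 2.1.** *In the setting of Theorem 2.1(b), let $\overline W_\epsilon$ be obtained from (2) by replacing $B_{\rm wc}$ with $\overline B$. Then*

$$W_\epsilon\le\overline W_\epsilon\le W_{\epsilon/(1+\varepsilon)},\qquad\varepsilon:=\frac{\eta\tau^2}{1-\rho}.$$

*Moreover, $\overline W_\epsilon$ is the value of one SDP with $(k+1)^N$ LMIs. This program remains an SDP if the $a_i$ and $b_i$ depend affinely on decision variables.*

*Proof.* The loss $(L-\beta)^+$ is nonnegative, so Theorem 2.1 gives $B_{\rm wc}\le\overline B\le(1+\varepsilon)B_{\rm wc}$ for each $\beta$. Insert this in (2). If all maps $\pi$ are used in (5), no ordering of the intercepts is needed, and the LMIs are affine in $\beta$, $a_i$ and $b_i$. $\square$

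## 3 Unimodal and monotone distributions

For $\alpha>0$ and a positive integer $\gamma$, let $T_{\alpha,\gamma}$ have density proportional to $\lambda^{\alpha-1}(1-\lambda)^{\gamma-1}$ on $(0,1]$. Let $T_{\alpha,\infty}$ have density proportional to $\lambda^{\alpha-1}e^{-\lambda}$ on $(0,\infty)$.

The class $\mathcal U_\alpha$ of $\alpha$-unimodal distributions with mode $0$ is generated by $T_{\alpha,1}$ [7]. The class $\mathcal M_\gamma$ of $\gamma$-monotone distributions is generated by $T_{n,\gamma}$ [2, 21]. We write $\mathcal M_\infty$ for the completely monotone class generated by $T_{n,\infty}$. Star unimodality is the case $\mathcal U_n=\mathcal M_1$.

For these generators $\tau^2=\gamma/(\alpha(\alpha+\gamma+1))$, read as $1/\alpha$ when $\gamma=\infty$. We put

$$\omega:=\tau\sqrt{\alpha/(\alpha+2)}<1.$$

The following facts are proved in Appendix A.

**Lemma 3.1.** *Let $T=T_{\alpha,\gamma}$ have density $f$.*

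*(a) The kurtosis satisfies $\kappa\le3+6/\min\{\alpha,1\}$.*

*(b) The function $\lambda^3f(\lambda)$ attains its maximum at a positive point, where it is left-continuous. Rescale $T$ so that this point is $1$, and put $F:=f(1)$. Then $m_2\ge\alpha(\alpha+1)/(\alpha+2)^2$, $m_4\le1$ and $F\omega\ge m_2/5$. Moreover,*

$$\lambda^3f(\lambda)\ge(1-s)F\qquad\text{whenever }0\le s\le\tfrac12\text{ and }1-s\omega\le\lambda\le1.$$

Part (a) and Theorem 2.1 give a bound that is uniform over these classes.

**Corollary 3.1.** *For $\mathcal U_\alpha$ with real $\alpha\ge1$, and for $\mathcal M_\gamma$ with $1\le\gamma\le\infty$, Theorem 2.1 holds with $N\le123/\sqrt\eta$ in every dimension.*

## 4 Exact semidefinite programs

For a generator with density $f$, put

$$p(t):=\int_t^\infty f(\lambda)\,d\lambda,\qquad u(t):=\int_t^\infty\lambda f(\lambda)\,d\lambda,\qquad t\in[0,\infty].$$

### 4.1 Losses with two intercepts

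The losses in [21, Corollaries 4.2 and 4.4] have one zero piece, and all their other pieces have intercept $-1$. Exactness survives when each of the two intercepts carries arbitrarily many pieces.

**Theorem 4.1.** *Assume (3), and let*

$$L(x)=\max\Big\{\max_{i\in I}a_i^\top x-b,\ \max_{j\in J}a_j^\top x-b'\Big\}$$

*with $b<b'$ and $I,J$ finite and nonempty. For $\mathcal U_\alpha$ with $\alpha=v/w$ and positive integers $v,w$, problem $(P)$ is equivalent to an SDP of size polynomial in $n$, $|I|$, $|J|$ and $v+w$. For $\mathcal M_\gamma$ with $\gamma<\infty$, the same holds with $n+\gamma$ in place of $v+w$.*

*Proof.* Along a ray, the best index in $I$ and the best index in $J$ are constant. The difference of the two pieces is affine in $\lambda$ and has a fixed nonzero sign at $0$, so the maximum passes from $I$ to $J$ at most once. With $a_{ij}(t):=m_1a_i+u(t)(a_j-a_i)$, this gives

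$$L_s(z)=\max_{i\in I,\,j\in J}\ \max_{t\in[0,1]}\ a_{ij}(t)^\top z-b-(b'-b)p(t).$$

The constraint $q\ge L_s$ in $(D)$ therefore reads

$$\begin{pmatrix}Y&y-\frac12a_{ij}(t)\\ (y-\frac12a_{ij}(t))^\top&y_0+b+(b'-b)p(t)\end{pmatrix}\succeq0\qquad\forall t\in[0,1],\ i\in I,\ j\in J.$$

For $\mathcal M_\gamma$, the entries are polynomials in $t$ of degree at most $n+\gamma$. For $\mathcal U_\alpha$, the substitution $t=s^w$ gives $p=1-s^v$ and $u=m_1(1-s^{v+w})$.

A symmetric matrix polynomial of degree at most $2d$ is positive semidefinite on $[0,1]$ if and only if it equals $\Sigma_0(s)+s(1-s)\Sigma_1(s)$, where $\Sigma_0$ and $\Sigma_1$ are matrix sums of squares of degrees at most $2d$ and $2d-2$ [6]. Their Gram matrices give the SDP. $\square$

### 4.2 A loss with no exact reformulation

A *spectrahedral shadow* is a linear image of the solution set of an LMI. Shadows are closed under intersections, affine images, affine preimages and passage to the dual cone [15, Chapter 3]. By dualising twice, they are also closed under taking closed conic hulls.

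A symmetric matrix is *copositive on* a cone if its quadratic form is nonnegative there. Bodirsky, Kummer and Thom [4] proved that the cone of $5\times5$ matrices copositive on $\mathbb R^5_+$ is not a shadow.

**Theorem 4.2.** *Let $n\ge6$, and let $T$ have a density $f$ such that $\lambda^3f(\lambda)$ attains its maximum at a positive point where it is left-continuous. For the loss*

$$L(x):=\max_{0\le i\le6}\ \sum_{j=1}^i(x_j-1),$$

*the hypograph*

$$\mathcal H:=\left\{(\mu,S,r)\ \middle|\ S_s\succ\mu_s\mu_s^\top,\ r\le B_{\rm wc}(L,\mathcal P_T,\mu,S)\right\}$$

*is not a spectrahedral shadow. This applies to every $\mathcal U_\alpha$ and every $\mathcal M_\gamma$, including $\gamma=\infty$.*

Suppose that $B_{\rm wc}$ were the minimal value of an SDP in which the moments enter only the objective, and do so affinely, as in [21]. Dualising its feasible set would show that $\mathcal H$ is a shadow. The theorem thus excludes such reformulations of every size.

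*Proof.* Rescale so that the maximum $F$ is attained at $1$. Suppose that $\mathcal H$ is a shadow. Then so is the set of $(Y,y,y_0)$ for which

$$r\le\operatorname{Tr}(YS_s)+2y^\top\mu_s+y_0\qquad\forall(\mu,S,r)\in\mathcal H.$$

This set equals $\mathcal K:=\{q\mid q\ge L_s\}$. Clearly it contains $\mathcal K$. For the converse, take $Z$ Gaussian with mean $z$ and covariance $\delta\mathbb I$. Convexity of $L_s$ gives $q(z)+\delta\operatorname{Tr}Y\ge L_s(z)$, and we let $\delta\downarrow0$. From now on we restrict to quadratics in the first six coordinates.

*A slice of $\mathcal K$.* By the monotonicity of $i(s)$ in the proof of Theorem 2.1(b),

$$L_s(z)=\max_{0\le t_1\le\dots\le t_6\le\infty}\ \sum_{j=1}^6\big(u(t_j)z_j-p(t_j)\big).$$

Let $\mathbf 1$ be the vector of ones, and define

$$q_Y(z):=(z-\mathbf 1)^\top Y(z-\mathbf 1)+u(1)\mathbf 1^\top z-6p(1).$$

Then $\mathcal Y:=\{Y\succeq\frac F4\mathbb I\mid q_Y\in\mathcal K\}$ is a shadow. Put

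$$v(t):=\int_t^1\lambda f(\lambda)\,d\lambda,\qquad D(t):=\int_t^1(1-\lambda)f(\lambda)\,d\lambda,\qquad \mathbf v:=(v(t_j))_{j=1}^6.$$

We have

$$q_Y(z)-\sum_j\big(u(t_j)z_j-p(t_j)\big)=(z-\mathbf 1)^\top Y(z-\mathbf 1)-\mathbf v^\top(z-\mathbf 1)+\sum_jD(t_j).$$

Minimising over $z$ shows that, for $Y\succ0$,

$$q_Y\in\mathcal K\iff\mathbf v^\top Y^{-1}\mathbf v\le4\sum_jD(t_j)\quad\text{for all }t_1\le\dots\le t_6. \tag{6}$$

*Comparison with copositivity.* The bound $\lambda f(\lambda)\le F\lambda^{-2}$ gives $|v(\lambda)|\le F|1/\lambda-1|$. Since $v'=-\lambda f$ almost everywhere, integration yields

$$D(t)\ge\frac{v(t)^2}{2F}\qquad\forall t\in[0,\infty].$$

Left-continuity gives $v(t)\sim F(1-t)$ and $D(t)\sim F(1-t)^2/2$ as $t\uparrow1$. The inequality is therefore asymptotically tight there.

Let $C:=\{\mathbf v\mid v_1\ge\dots\ge v_6\}$ and $C_+:=C\cap\mathbb R^6_+$. All vectors $\mathbf v$ in (6) lie in $C$, and all sufficiently small vectors of $C_+$ occur with $t_j\le1$. Consequently, for $Y\succeq\frac F4\mathbb I$,

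$$\tfrac2F\mathbb I-Y^{-1}\text{ copositive on }C\ \Longrightarrow\ Y\in\mathcal Y\ \Longrightarrow\ \tfrac2F\mathbb I-Y^{-1}\text{ copositive on }C_+. \tag{7}$$

*The tangent cone.* Let $\mathcal T$ be the closed conic hull of $\mathcal Y-\frac F2\mathbb I$, which is again a shadow. For $Y\in\mathcal Y$ and nonzero $\mathbf v\in C_+$, the Cauchy–Schwarz inequality and (7) give

$$\mathbf v^\top Y\mathbf v\ge\frac{\|\mathbf v\|^4}{\mathbf v^\top Y^{-1}\mathbf v}\ge\frac F2\|\mathbf v\|^2.$$

Thus every member of $\mathcal T$ is copositive on $C_+$.

Conversely, let $A$ be copositive on $C$, let $\delta>0$, and put $Y:=\frac F2(\mathbb I+s(A+\delta\mathbb I))$. Then

$$\tfrac2F\mathbb I-Y^{-1}=\tfrac{2s}F(A+\delta\mathbb I)+O(s^2).$$

This matrix is copositive on $C$ for small $s>0$, so $Y\in\mathcal Y$. Letting $\delta\downarrow0$ shows that $A\in\mathcal T$.

Finally, the map $\Delta\mathbf v:=(v_j-v_{j+1})_{j=1}^5$ sends both $C$ and $C_+$ onto $\mathbb R^5_+$. Hence $\{A'\mid\Delta^\top A'\Delta\in\mathcal T\}$ is the $5\times5$ copositive cone, contradicting [4]. The last assertion of the theorem follows from Lemma 3.1(b). $\square$

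## 5 The cost of accuracy

Fix either the family $\mathcal U_\alpha$ with rational $\alpha>0$, or the family $\mathcal M_\gamma$ with $1\le\gamma\le\infty$. The dimension $n$ is part of the input, so the generator of $\mathcal M_\gamma$ varies with the instance.

**Problem A.** Given a rational loss (1) with $L\ge L(0)=0$, a rational diagonal matrix $S\succ0$ and a rational $\eta\in(0,1]$, output a number in $[B,(1+\eta\tau^2)B]$, where $B:=B_{\rm wc}(L,\mathcal P_T,0,S)$.

By Theorem 2.1 and Lemma 3.1(a), such a number is the value of an SDP with $k^{O(\eta^{-1/2})}$ LMIs of order $n+1$. Let $\ell$ denote the input length.

**Theorem 5.1.** *For each of these families the following holds.*

*(a) Unless $\mathrm P=\mathrm{NP}$, Problem A cannot be solved in time polynomial in $\ell$ and $1/\eta$. In particular, evaluating $(P)$ is NP-hard.*

*(b) Under ETH, Problem A cannot be solved in time $\varphi(\eta)\,\ell^{O(\eta^{-1/2+\delta})}$ for any $\delta\in(0,\frac12)$ and any computable function $\varphi$.*

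Mean–covariance bounds were already known to be NP-hard for implicitly given losses with exponentially many pieces [3]. Here the pieces are listed explicitly and the unstructured problem is a small SDP, so the hardness comes from the structural information.

A *2-CSP* consists of variables over a finite alphabet $\Sigma$ and constraints, each of which lists the allowed values of two distinct variables. It is *$\vartheta$-unsatisfiable* if every assignment violates at least a fraction $\vartheta$ of the constraints. We use the following result.

**Theorem 5.2** (Guruswami, Lin, Ren, Sun and Wu [9, Theorems 1.2 and 4.1])**.** *Assume ETH. There is a constant $\vartheta_0>0$ such that, for 2-CSPs with $K$ variables and $O(K)$ constraints, satisfiable instances cannot be distinguished from $\vartheta_0$-unsatisfiable ones in time $\varphi(K)|\Sigma|^{O(K^{1-\delta})}$. Here $\delta>0$ and the computable function $\varphi$ are arbitrary.*

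The reduction below is proved in Appendix B. It places the variables and constraints of a 2-CSP at different radii. Averaging over $\lambda$ then adds their contributions, although the loss itself takes only a maximum.

**Proposition 5.1.** *For each of the families above there are a constant $c\in(0,1]$ and an algorithm with the following properties. Given a 2-CSP with $R$ constraints and a number $\vartheta\in\{1,\frac12,\frac13,\dots\}$, it runs in time polynomial in $R$, $|\Sigma|$ and $1/\vartheta$. It produces data $(L,S)$ as in Problem A and a rational $B_0>0$ such that:*

- *if the 2-CSP is satisfiable, then $B>(1+c\,\vartheta^4R^{-2}\tau^2)B_0$;*
- *if the 2-CSP is $\vartheta$-unsatisfiable, then $B\le B_0$.*

*Proof of Theorem 5.1.* Solving Problem A with $\eta=c\,\vartheta^4R^{-2}$ distinguishes the two cases of Proposition 5.1.

For (a), apply this to graph 3-colouring with $\vartheta=1/R$.

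For (b), fix $\vartheta\le\vartheta_0$. Then $\eta^{-1/2}=O(K)$ and $\ell\le(K|\Sigma|)^{O(1)}$. The supposed algorithm would take time $\varphi'(K)|\Sigma|^{O(K^{1-2\delta})}$ for a computable $\varphi'$, contradicting Theorem 5.2. $\square$

The constraint satisfaction bound has been sharpened in [1] to an exponent $K/\log^{O(1)}K$. Proposition 5.1 applies equally to those instances.

## 6 Conclusion

Under a Slater condition and a finite fourth moment of the generator, the worst-case expectation of any convex piecewise affine loss can be enclosed to any accuracy by two explicit SDPs. For unimodal and monotone distributions, exact SDPs do not exist in general. Under ETH, the square root of the inverse accuracy in the exponent cannot be replaced by a smaller power.

We have not extended the probability inequalities of [21], whose losses are not convex. We also leave open the precise number of intercepts, between three and seven, at which exact semidefinite representability first fails.

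## A Proof of Lemma 3.1

(a) The kurtosis of $T_{\alpha,\infty}$ is $3+6/\alpha$. For finite $\gamma$ it equals

$$3+6\,\frac{(\alpha-\gamma)^2(\alpha+\gamma+1)-\alpha\gamma(\alpha+\gamma+2)}{\alpha\gamma(\alpha+\gamma+2)(\alpha+\gamma+3)}\le3+\frac{6(\alpha-\gamma)^2}{\alpha\gamma(\alpha+\gamma)}\le3+\frac6{\min\{\alpha,\gamma\}}.$$

(b) Put $A:=\alpha+2$. Before rescaling, the maximiser is $A/(A+\gamma-1)$, or $A$ if $\gamma=\infty$. We also have $\omega^2=\gamma/(A(A+\gamma-1))$, or $1/A$ if $\gamma=\infty$. After rescaling, with $x:=\alpha+\gamma\ge1$,

$$m_2=\frac{\alpha(\alpha+1)}{A^2}\cdot\frac{x+1}x,\qquad m_4=\frac{\alpha(\alpha+1)(\alpha+3)}{A^3}\cdot\frac{(x+1)^3}{x(x+2)(x+3)}\le1.$$

The second factors are replaced by $1$ when $\gamma=\infty$.

Under the tilted law $\lambda^2T(d\lambda)/m_2$, which is $T_{A,\gamma}$ up to scale, the density of $\log\lambda$ has maximum $F/m_2$. The variance of $\log\lambda$ under this law is

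$$\sum_{0\le i<\gamma}\frac1{(A+i)^2}\le\sum_{0\le i<\gamma}\frac1{(A+i-1)(A+i)}=\frac{A}{A-1}\,\omega^2\le2\omega^2.$$

A density bounded by $h$ has variance at least $1/(12h^2)$. Hence $F/m_2\ge1/(\sqrt{24}\,\omega)\ge1/(5\omega)$.

Finally, let $h:=s\omega\le\frac12$ and $r:=(1-h)^3f(1-h)/F$. There are three cases.

- If $\gamma=1$, then $\omega=1/A$ and $r=(1-h)^A\ge1-s$.
- If $2\le\gamma<\infty$, then $r=(1-h)^A\big(1+\frac{Ah}{\gamma-1}\big)^{\gamma-1}$. The bounds $\log(1-h)\ge-h-h^2$ and $\log(1+y)\ge y-y^2/2$ give $\log r\ge-s^2\gamma/(\gamma-1)\ge-2s^2$.
- If $\gamma=\infty$, then $r=(1-h)^Ae^{Ah}$ and $\log r\ge-s^2$.

In each case $r\ge1-s$, because $s\le\frac12$. Applying this to all smaller values of $s$ covers the whole interval. $\square$

## B Proof of Proposition 5.1

We may assume that every constraint has an allowed pair and every variable occurs in a constraint.

*Step 1: encoding the 2-CSP.* We use the usual constraint–variable incidence graph and the pairwise independence of values of random polynomials [11]. Join each constraint to its two variables, giving $2R$ edges. A label of a variable node is an element of $\Sigma$, and a label of a constraint node is an allowed pair. A label $\mathfrak l$ of a node prescribes a value $\mathfrak l(e)\in\Sigma$ on each incident edge $e$.

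Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|=2D\ge\max\{|\Sigma|,8R\}$, and regard $\Sigma$ as a subset of $\mathbb F$. Assign four elements of $\mathbb F$, called *positions*, to each edge, so that all $8R$ positions are distinct. Fix a bijection $\chi$ from $\mathbb F$ onto the signed coordinate vectors of $\mathbb R^D$.

Put $n:=1+8RD$ and write $x=(x_0,x')$, where $x'$ has one block of length $D$ for each position. The dimension determines $T$, which we rescale as in Lemma 3.1(b). Set

$$S:=m_2S_s,\qquad S_s:=\operatorname{diag}(1,D^{-1}\mathbb I),\qquad\nu(x'):=\|x'\|/\sqrt{8R}.$$

Every $Z$ with moments $(0,S_s)$ satisfies $\mathbb EZ_0^2=\mathbb E\nu(Z')^2=1$.

Consider a node $v$ of degree $d_v$, a label $\mathfrak l$ and a key $g\in\mathbb F^2$. Let $\mathbf c(v,\mathfrak l,g)$ have the block $\chi(g_1+g_2s+\mathfrak l(e)s^2)$ at each position $s$ of each edge $e$ incident with $v$, and zero blocks elsewhere. Define

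$$h_v(x'):=\frac1{4d_v}\max_{\mathfrak l,g}\ \mathbf c(v,\mathfrak l,g)^\top x'.$$

The vectors average to zero over $g$, so $h_v\ge0$. List these functions as $h_1,\dots,h_J$, repeating $h_v$ exactly $d_v$ times. Then $J=4R$.

We have $\|\mathbf c(v,\mathfrak l,g)\|^2=4d_v$, and each block belongs to two nodes. The Cauchy–Schwarz inequality gives

$$\sum_jh_j(x')^2\le\tfrac12\|x'\|^2=J\nu(x')^2. \tag{8}$$

Suppose that the 2-CSP is $\vartheta$-unsatisfiable. For any choice of labels, the endpoints prescribe different values on at least $\vartheta R$ edges. On such an edge, the two polynomials differ by a polynomial of degree exactly two, whatever the keys. They therefore disagree in at least two of the four positions.

The sum of two signed coordinate vectors has squared norm $4$ if they agree and at most $2$ otherwise. Hence any sum $\mathbf C$ of one vector $\mathbf c$ per node satisfies $\|\mathbf C\|^2\le32R-4\vartheta R$. Since $\sum_jh_j(x')=\frac14\max_{\mathbf C}\mathbf C^\top x'$, we obtain

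$$\sum_jh_j(x')\le\sqrt{1-\vartheta/8}\ J\nu(x').$$

Combining this with (8) by the Cauchy–Schwarz inequality yields

$$\sum_jh_j(x')^{3/2}\le(1-\vartheta/32)\,J\nu(x')^{3/2}. \tag{9}$$

Suppose instead that the 2-CSP is satisfiable. Label all nodes according to a satisfying assignment, and give them one common uniformly random key. Let $Z'$ consist of the resulting blocks, on which adjacent nodes agree. The blocks are pairwise independent and uniform on the signed coordinate vectors. Let $Z_0$ be an independent uniform sign. Then

$$Z\text{ has moments }(0,S_s),\qquad|Z_0|=1,\qquad h_j(Z')=1\quad\forall j. \tag{10}$$

*Step 2: the loss.* Choose a rational $d$ with $\vartheta\omega/(800J)\le d\le\vartheta\omega/(400J)$. Put

$$\theta:=d^2/8,\qquad t_j:=1-(2j-1)d,\qquad c_*:=4\sqrt2/3,\qquad\Gamma:=c_*FJ\theta^{3/2}.$$

The bound $F\omega\ge m_2/5$ gives

$$\Gamma\ge c_1\,m_2\,\vartheta^3\omega^2/R^2 \tag{11}$$

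for an absolute constant $c_1>0$. Choose an integer $M$ with $M^{-2}\le\vartheta\Gamma/200$, and define

$$\Phi(s):=\max_{i\in\mathbb Z,\ |i|\le M^2}\Big(\frac{is}M-\frac{i^2}{2M^2}\Big),$$

$$L(x):=\max\Big\{\Phi(x_0),\ \max_{j\le J}\ t_j\big(|x_0|+\theta h_j(x')\big)-\tfrac12t_j^2\Big\}.$$

This loss has the form (1) and satisfies $L\ge L(0)=0$. Within a fixed family, $m_2$ is bounded below and $1/\omega=O(n)$. By (11), $M$ can be taken polynomially bounded. Thus $L$ has polynomially many pieces, with coefficients of polynomial length.

Let $L^\circ$ be obtained from $L$ by replacing $\Phi(x_0)$ with $x_0^2/2$. Then

$$0\le L^\circ(x)-L(x)\le\frac{x_0^2}2-\Phi(x_0)\le\frac1{8M^2}+\frac{x_0^4}{2M^2}. \tag{12}$$

Moreover, $\mathbb EL^\circ(\lambda z)=m_2z_0^2/2+\Psi(z)$, where

$$\Psi(z):=\int_0^\infty\max_j\Big(\lambda t_j\theta h_j(z')-\tfrac12(\lambda|z_0|-t_j)^2\Big)^+f(\lambda)\,d\lambda.$$

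*Step 3: an integral.* For $r\ge0$, let

$$\psi(r):=\int_0^\infty\big(sr-\tfrac12(s-1)^2\big)^+s^{-3}\,ds.$$

The integrand is supported between $s_\pm=1+r\pm\sqrt{2r+r^2}$, and $s_+s_-=1$. Hence $\psi'(r)=s_-^{-1}-s_+^{-1}=2\sqrt{2r+r^2}$, which gives

$$c_*r^{3/2}\le\psi(r)\le c_*r^{3/2}+r^2.$$

For $t,y>0$ and $h\ge0$, the substitution $s=\lambda y/t$ now shows that

$$\int_0^\infty\big(\lambda th-\tfrac12(\lambda y-t)^2\big)^+\lambda^{-3}\,d\lambda=y^2\psi(h/y)\le c_*y^{1/2}h^{3/2}+h^2. \tag{13}$$

For $y=0$ the integral equals $h^2$, so the upper bound still holds.

*Step 4: the unsatisfiable case.* In $\Psi$, bound the maximum by the sum and $f(\lambda)$ by $F\lambda^{-3}$. Equations (8), (9) and (13) give

$$\Psi(z)\le\Gamma\Big((1-\vartheta/32)\,|z_0|^{1/2}\nu(z')^{3/2}+c_*^{-1}\theta^{1/2}\nu(z')^2\Big).$$

For every $Z$ with moments $(0,S_s)$, Hölder's inequality gives $\mathbb E|Z_0|^{1/2}\nu(Z')^{3/2}\le1$. Also $c_*^{-1}\theta^{1/2}\le d\le\vartheta/1000$. Since $L\le L^\circ$,

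$$B\le m_2/2+(1-0.03\,\vartheta)\Gamma. \tag{14}$$

*Step 5: the satisfiable case.* Take $Z$ from (10). The $j$th term in $\Psi(Z)$ vanishes unless

$$|\lambda/t_j-1|\le\theta+\sqrt{2\theta+\theta^2}<d.$$

The terms therefore have disjoint supports, all contained in $[1-\vartheta\omega/200,1]$. On this interval Lemma 3.1(b) gives $f(\lambda)\ge(1-\vartheta/200)F\lambda^{-3}$. By (13),

$$\Psi(Z)\ge(1-\vartheta/200)FJ\psi(\theta)\ge(1-\vartheta/200)\Gamma.$$

By (12) and $m_4\le1$, replacing $L^\circ$ with $L$ lowers the expectation by at most $M^{-2}\le\vartheta\Gamma/200$. Thus

$$B\ge m_2/2+(1-0.01\,\vartheta)\Gamma. \tag{15}$$

*Step 6: the threshold.* The closed form of $F$ allows us to compute, in polynomial time, a rational $B_0$ with

$$(1-0.03\,\vartheta)\Gamma\le B_0-m_2/2\le(1-0.02\,\vartheta)\Gamma.$$

In the unsatisfiable case, (14) gives $B\le B_0$. In the satisfiable case, (15) gives

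$$\frac B{B_0}\ge1+\frac{0.01\,\vartheta\,\Gamma}{m_2/2+\Gamma}.$$

The right-hand side increases with $\Gamma$. By (11), it exceeds $1+c_2\vartheta^4\omega^2/R^2$ for an absolute constant $c_2>0$. Finally, $\omega^2/\tau^2=\alpha/(\alpha+2)$ is a positive constant for $\mathcal U_\alpha$ and is at least $1/3$ for $\mathcal M_\gamma$. $\square$

## References

[1] M. Bafna, Karthik C. S., and D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. In *Proceedings of STOC*, 2025.

[2] E.M.J. Bertin, I. Cuculescu, and R. Theodorescu. *Unimodality of Probability Measures*. Springer, 1997.

[3] D. Bertsimas, X.V. Doan, K. Natarajan, and C.-P. Teo. Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, 35(3):580–602, 2010.

[4] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

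[5] E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, 58(3):595–612, 2010.

[6] H. Dette and W.J. Studden. Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. *Linear Algebra and its Applications*, 345:169–193, 2002.

[7] S.W. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.

[8] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1):42–47, 1953.

[9] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870.

[10] C.C. Huang, W.T. Ziemba, and A. Ben-Tal. Bounds on the expectation of a convex function of a random variable: with applications to stochastic programming. *Operations Research*, 25(2):315–325, 1977.

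[11] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2(1):161–162, 1974.

[12] D. Kuhn, S. Shafiee, and W. Wiesemann. Distributionally robust optimization. arXiv:2411.02549.

[13] V. Lemaire, T. Montes, and G. Pagès. New weak error bounds and expansions for optimal quantization. arXiv:1903.10330.

[14] B. Li, R. Jiang, and J.L. Mathieu. Ambiguous risk constraints with moment and unimodality information. *Mathematical Programming*, 173:151–192, 2019.

[15] T. Netzer and D. Plaumann. *Geometry of Linear Matrix Inequalities*. Birkhäuser, 2023.

[16] I. Popescu. A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. *Mathematics of Operations Research*, 30(3):632–657, 2005.

[17] R.T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–42, 2000.

[18] M. Shaked and J.G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

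[19] A. Shapiro. On duality theory of conic linear problems. In *Semi-Infinite Programming: Recent Advances*. Kluwer, 2001.

[20] B.P.G. Van Parys, P.J. Goulart, and D. Kuhn. Generalized Gauss inequalities via semidefinite programming. *Mathematical Programming*, 156:271–302, 2016.

[21] B.P.G. Van Parys, P.J. Goulart, and M. Morari. Distributionally robust expectation inequalities for structured distributions. *Mathematical Programming*, 173:251–280, 2019. Statement numbers refer to the preprint.

[22] S. Zymler, D. Kuhn, and B. Rustem. Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137:167–198, 2013.
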